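# Short-Memory Compression in the Secant Bundle Method Requires Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel's convergence theorem for the discrete gradient and secant methods remains valid when the bundle is compressed to one aggregate vector. We study how far it extends beyond the Euclidean norm. In every reflexive Banach space that is not superreflexive, and for every equivalent norm, each compression rule that keeps only recent or active vectors can jam at a nonstationary point of a Lipschitz function. Thus such rules can be made convergent by renorming exactly in the superreflexive spaces. Without compression, the theorem holds in a reflexive space exactly when the norm has the Kadec–Klee property. In finite dimensions, if the subproblem may return any optimal direction, the least sufficient storage is one, two or unbounded, according as the largest face of the unit ball has dimension zero, one or more.

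**Keywords** Nonsmooth optimization · Bundle methods · Subgradient aggregation · Superreflexivity

**Mathematics Subject Classification** 65K10 · 90C48 · 46B20

## 1 Introduction

We consider the bundle method of Kiwiel [11], which includes the discrete gradient method of [2] and the related secant method. For a locally Lipschitz $f$ on Euclidean space, either its objective values tend to $-\infty$, or its tolerances vanish and all cluster points are Clarke stationary [11, Thm. 3.1]. The earlier methods accumulate subgradients during null steps. One contribution of [11] is that aggregation or selection gives the same guarantee.

The method makes sense for other norms. Polyhedral norms turn its subproblem into a linear program, and problems in function spaces come with their own norms. We ask whether compression remains harmless there, and obtain three answers.

First, rules with short memory, including pure aggregation and pure selection, fail for *every* equivalent norm on a reflexive space that is not superreflexive (Thm. 3.1). This is our main result. Second, accumulation works in a reflexive space exactly when the norm is Kadec–Klee (Thm. 3.2), which renorming can always arrange. Hence the earlier methods extend to strictly more spaces than their short-memory versions. Third, we find the least storage for every norm on $\mathbb R^n$, allowing arbitrary rules and arbitrary optimal directions (Thm. 4.1). The counterexamples in these three theorems use true subgradients.

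The closest earlier results give sufficient conditions or treat particular norms. A related method in Hilbert space is analyzed in [15]. For convex bundle methods with general stabilizing terms, Frangioni [9] justifies full aggregation when the conjugate of that term is differentiable. Null steps with pure aggregation resemble relaxed greedy approximation in the dual space, which converges for uniformly smooth norms [7, 16] and can fail for nonsmooth ones [7]. Accumulation resembles the Chebyshev greedy algorithm, whose analysis in [5] uses reflexivity and the Kadec–Klee property. The sufficiency parts of Theorems 3.1 and 3.2 are in the spirit of these works. We know of no earlier obstruction to aggregation in reflexive spaces that survives all renormings. The recent lower bounds of [6, 12] concern a different question, the number of oracle calls in Euclidean space.

Our main construction starts from the finite configurations of James [10] and Schäffer and Sundaresan [14], and adapts the averaging technique of Brunel and Sucheston [3]. Finite configurations only give long strings of null steps. The new point is that they can be joined into one infinite string with summable losses.

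Section 2 states the method. Section 3 treats short memory and accumulation, and Section 4 treats general rules with bounded storage.

## 2 A bundle method with a general norm

Let $X\ne\{0\}$ be a real reflexive Banach space with unit sphere $\mathbb S$ and closed balls $B(x,\varepsilon)$. We write $|\cdot|$ for the norms of $X$ and $X^*$. For a locally Lipschitz $f:X\to\mathbb R$, let $\partial f$ be the Clarke subdifferential [4], and let $\partial_\rho f(x):=\operatorname{co}\partial f(B(x,\rho))$. As in [11], the method uses a mapping $\gamma:X\times\mathbb S\times(0,\infty)\to X^*$.

**Assumption 2.1** (1) *For all arguments,*
$$f(x+\varepsilon d)-f(x)=\varepsilon\langle\gamma(x,d,\varepsilon),d\rangle. \tag{1}$$

(2) *Each set $\gamma(x,\mathbb S,\varepsilon)$ is bounded.*

(3) *Given $\bar x$ and $\rho>0$, we have $\operatorname{co}\gamma(x,\mathbb S,\varepsilon)\subset\partial_\rho f(\bar x)+B(0,\rho)$ whenever $|x-\bar x|$ and $\varepsilon$ are small enough.*

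Call $\gamma$ *exact* if it satisfies (1) and $\gamma(x,d,\varepsilon)\in\partial f([x,x+\varepsilon d])$. Exact mappings exist by Lebourg's theorem [4, Thm. 2.3.7]. They satisfy Assumption 2.1 when $f$ is globally Lipschitz.

The following is [11, Alg. 2.1] for a general norm, without its stopping test.

**Algorithm 2.1**

**Step 0** (*Initialization*). Choose $x^1\in X$, $d^0\in\mathbb S$, $\kappa,\mu,\theta\in(0,1)$ and $\varepsilon_1,\nu_1>0$. Put $g^1:=\gamma(x^1,d^0,\varepsilon_1)$, $G_1:=\{g^1\}$, $k:=1$.

**Step 1** (*Aggregate*). Pick $\hat g^k$ of least norm in $\operatorname{co}G_k$.

**Step 2** (*Direction*). If $|\hat g^k|\le\nu_k$, put $(\nu_{k+1},\varepsilon_{k+1}):=(\theta\nu_k,\mu\varepsilon_k)$, $t_k:=0$, $d^k:=d^{k-1}$, and go to Step 4. Otherwise keep both tolerances and pick $d^k\in\mathbb S$ with
$$\langle g,d^k\rangle\le-|\hat g^k|\quad\text{for all } g\in G_k. \tag{2}$$

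**Step 3** (*Descent test*). If $f(x^k+\varepsilon_kd^k)-f(x^k)>-\kappa\varepsilon_k|\hat g^k|$, make a *null step* $t_k:=0$. Otherwise pick $t_k\ge\varepsilon_k$ with $f(x^k+t_kd^k)\le f(x^k)-\kappa t_k|\hat g^k|$.

**Step 4** (*Compression*). After a null step, pick $\hat G_k\subset G_k\cup\{\hat g^k\}$ with $\hat g^k\in\operatorname{co}\hat G_k$. In all other cases put $\hat G_k:=\emptyset$.

**Step 5** (*Update*). Put $x^{k+1}:=x^k+t_kd^k$, $g^{k+1}:=\gamma(x^{k+1},d^k,\varepsilon_{k+1})$ and $G_{k+1}:=\hat G_k\cup\{g^{k+1}\}$. Increase $k$ and return to Step 1.

A *rule* chooses $\hat G_k$ at null steps, possibly using the whole history. *Accumulation* is the rule $\hat G_k=G_k$. A rule has *storage $m$* if $\hat G_k$ always has at most $m$ elements. It has *memory $m$* if each element of $\hat G_k$

- is one of the vectors $g^j,\hat g^j$ with $k-m<j\le k$, or
- has a positive multiplier in a representation of $\hat g^k$ as a convex combination of $G_k$.

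*Short memory* means memory $m$ for some finite $m$. Examples are pure aggregation $\hat G_k=\{\hat g^k\}$, aggregation with the latest $m$ subgradients, and pure selection, which keeps just the vectors with positive multipliers.

A rule is *convergent* if, for all $f$ and $\gamma$ satisfying Assumption 2.1, every run has the property established in [11]:

**(C)** Either $f(x^k)\downarrow-\infty$, or $\nu_k,\varepsilon_k\downarrow0$ and each norm cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\partial f(\bar x)$.

A run *jams* if all but finitely many of its iterations are null steps.

*Remark 2.1* (a) A direction satisfying (2) exists: separate $\operatorname{co}G_k$ from the open ball of radius $|\hat g^k|$ and use reflexivity. In Hilbert space it is $-\hat g^k/|\hat g^k|$, as in [11].

(b) In a nonreflexive space no choice of directions helps. Take $\Phi\in X^{**}$ with $|\Phi|=1$ and $\operatorname{dist}(\Phi,X)>1/2$. The norm of $\Phi$ on the annihilator of $d$ is $\operatorname{dist}(\Phi,\mathbb Rd)$. So there is $h(d)\in X^*$ with $|h(d)|\le1$, $\langle h(d),d\rangle=0$ and $\Phi(h(d))>1/2$. Let $f=\langle a,\cdot\rangle$ with $0<|a|<\kappa/4$. Put $\gamma=a+h(d)$ for $\varepsilon\ge1$ and $\gamma=a$ otherwise. Assumption 2.1 holds. With $\varepsilon_1=1$ and $\nu_1\le1/4$, we always have $|\hat g^k|>1/4$, and every step is null.

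(c) Our examples allow any $\kappa\in(0,1)$. They start from $x^1=0$ with $\varepsilon_1=1$, $\nu_1<1/2$ and a specified $d^0$. Other values of $\varepsilon_1,\nu_1$ follow by scaling. Replacing $f$ by $\max\{f,|\cdot|-R\}$ with $R$ large makes the level sets bounded without changing the runs.

**Lemma 2.1** *A run satisfies (C) if and only if it does not jam.*

*Proof* A jammed run clearly violates (C). For the converse we follow [11]. Suppose that the run does not jam and $\inf_k f(x^k)>-\infty$, so that $\sum_kt_k|\hat g^k|<\infty$. A descent step adds at least $\varepsilon_k\nu_k$ to this sum. Hence the tolerances are reduced infinitely often, and $\liminf_k|\hat g^k|=0$.

Let $\bar x$ be a nonstationary cluster point. Upper semicontinuity of the Clarke directional derivative gives $e\in\mathbb S$ and $\rho>0$ with $\langle g,e\rangle\le-2\rho$ on $\partial_\rho f(\bar x)$. By Assumption 2.1(3), there is $\tau>0$ such that $|\hat g^k|\ge\rho$ whenever $k$ is large and $x^k\in B(\bar x,\tau)$. The iterates therefore pass infinitely often from $B(\bar x,\tau/2)$ to the complement of $B(\bar x,\tau)$. Each late passage adds at least $\rho\tau/2$ to the sum, a contradiction. □

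For a jammed run, write $p^k:=-d^k$ and $\alpha_k:=|\hat g^k|$. Let $L<\infty$ be the supremum of $|g^k|$ over the final string of null steps. Along this string $\hat g^k\in\operatorname{co}G_{k+1}$, so $\alpha_k\downarrow\alpha>0$. By (1), (2) and Step 3,
$$\langle g,p^k\rangle\ge\alpha_k\quad(g\in\operatorname{co}G_k),\qquad \langle g^{k+1},p^k\rangle<\kappa\alpha_k. \tag{3}$$
Applying $\hat g^k$ to $p^k+p^{k+1}$ and $g^{k+1}$ to $p^{k+1}-p^k$ gives
$$|p^k+p^{k+1}|\to2,\qquad \liminf_k|p^{k+1}-p^k|\ge c:=(1-\kappa)\alpha/L>0. \tag{4}$$

## 3 Convergence analysis

A Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm [8]. This property holds for $X$ exactly when it holds for $X^*$ [13]. A norm is *Kadec–Klee* if every sequence in $\mathbb S$ that converges weakly to a point of $\mathbb S$ converges in norm.

**Theorem 3.1** (a) *If the norm of $X$ is uniformly convex, every rule is convergent.*

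(b) *Let $X$ be reflexive but not superreflexive, and let $m\ge1$. There are a Lipschitz $f$ with $0\notin\partial f(0)$, an exact $\gamma$ and a direction $d^0$ such that, under every rule with memory $m$, some run makes only null steps at $0$. If the norm is strictly convex, every run with these data does so.*

**Theorem 3.2** *In a reflexive space, accumulation is convergent if and only if the norm is Kadec–Klee. If it is not, there are a convex Lipschitz $f$, an exact $\gamma$ and a direction $d^0$ for which every run with accumulation jams at a nonstationary point.*

Every reflexive space has an equivalent locally uniformly convex norm [17], and such norms are Kadec–Klee. The two theorems therefore give the following.

**Corollary 3.1** *Every reflexive space has an equivalent norm for which accumulation is convergent. It has an equivalent norm for which some short-memory rule is convergent if and only if it is superreflexive.*

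Theorem 3.1(b) needs two geometric lemmas. A *block sequence* of a finite sequence consists of convex combinations of its terms over successive disjoint sets of indices.

A *segment* in a normed space $Y$ is an affine map $F:[0,1]\to B(0,1/2)$. For a finite sequence $\mathbf F=(F_i)$ of segments, put
$$\varphi_{\mathbf F}(s):=\max_{i,j}|F_i(s)-F_j(s)|.$$
This function is convex and 2-Lipschitz, with values in $[0,1]$. It does not increase when we pass to a block sequence.

**Lemma 3.1** *Given integers $q,M\ge1$ and $\eta\in(0,1)$, there is $N$ with the following property. Every sequence of $N$ segments, in any normed space, has a block sequence $\mathbf F$ of length $M$ such that*
$$\Big|\sum_{a=1}^q\lambda_a\big[F_{i_a}(s_a)-F_{j_a}(s_a)\big]\Big|\ \ge\ \varphi_{\mathbf F}\Big(\sum_{a=1}^q\lambda_as_a\Big)-\eta \tag{5}$$
*for all convex weights $\lambda_a$, all $s_a\in[0,1]$, and all distinct indices with $\max_ai_a<\min_aj_a$.*

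*Proof* For $I=\{l_1<\dots<l_{2q}\}$ and a permutation $\pi$ of $\{1,\dots,q\}$, let $\Psi_I(\lambda,s,\pi)$ be the left side of (5) with $i_a=l_a$ and $j_a=l_{q+\pi(a)}$. These functions are uniformly bounded and equi-Lipschitz on a fixed compact set. They therefore fall into finitely many classes of uniform diameter at most $\eta/3$, whose number depends only on $q$ and $\eta$. Call a sequence *homogeneous* if all its $\Psi_I$ lie in one class. By Ramsey's theorem, a long enough sequence has a homogeneous subsequence of any prescribed length.

Fix an integer $R\ge6q/\eta$. For any $T$, if $N$ is large enough, we can construct homogeneous block sequences $\mathbf F^0,\dots,\mathbf F^T$, each of length at least $\max\{M,2q\}$. Here $\mathbf F^{t+1}$ is a subsequence of the means of disjoint groups of $R$ consecutive terms of $\mathbf F^t$.

The functions $\varphi_{\mathbf F^t}$ decrease with $t$ and lie in a fixed totally bounded subset of $C[0,1]$. If $T$ is large in terms of $\eta$, two of them, and hence two consecutive ones, are within $\eta/3$. Fix $t$ with $\varphi_{\mathbf F^{t+1}}\ge\varphi_{\mathbf F^t}-\eta/3$, and let $\mathbf F:=\mathbf F^t$.

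Given $(\lambda,s,\pi)$, put $\bar s:=\sum_a\lambda_as_a$. There are two groups $\{i+1,\dots,i+R\}$ and $\{j+1,\dots,j+R\}$, with $i+R\le j$, whose means $P,Q$ satisfy
$$|P(\bar s)-Q(\bar s)|\ge\varphi_{\mathbf F}(\bar s)-\eta/3.$$
Average the vector in (5) over the choices $i_a=i+u+a$, $j_a=j+u+\pi(a)$ for $u=0,\dots,R-q$. The average of $F_{i_a}(s_a)$ is within $q/R$ of $P(s_a)$, and likewise for $Q$. As $P$ and $Q$ are affine, the averaged vector is within $2q/R\le\eta/3$ of $P(\bar s)-Q(\bar s)$.

Thus some $\Psi_I(\lambda,s,\pi)$ is at least $\varphi_{\mathbf F}(\bar s)-2\eta/3$. Homogeneity gives (5) for every $I$. Truncating $\mathbf F$ to length $M$ preserves (5). □

**Lemma 3.2** *Let $Y$ be a Banach space that is not superreflexive, and let $m\ge1$ and $\delta>0$. There are unit vectors $u_k\in Y$ and $p_k\in Y^*$, $k\ge0$, such that*
$$\langle u_k,p_k\rangle=1,\qquad\langle u_{k+1},p_k\rangle\le\delta,\qquad|p_k-p_j|\ge1/8\quad(j\ne k), \tag{6}$$
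$$\sum_k\delta_k\le\delta,\quad\text{where }\ \delta_k:=\max_{\max\{0,k-m\}\le j\le k}\big(1-\langle u_j,p_k\rangle\big). \tag{7}$$

*Proof* We use the following theorem [10, 14]; see also [13, Ch. 11]. If $Y$ is not superreflexive, then for all $N$ and $\eta>0$ its unit ball contains $y_1,\dots,y_N$ with
$$|y_1+\dots+y_t-y_{t+1}-\dots-y_N|\ge N-\eta\qquad(1\le t<N).$$
Put $e_i:=y_i/2$, and let $\xi_t$ be a unit functional norming the displayed vector. Then
$$|e_i|\le1/2,\qquad\langle e_i-e_j,\xi_t\rangle\ge1-\eta\quad(i\le t<j). \tag{8}$$
Call a sequence satisfying (8) an *$\eta$-chain*. Its block sequences are again $\eta$-chains.

*Step A: joining the chains.* Let $q:=m+2$, $\tau_n:=4^{-n}$ and $\eta_n:=\tau_n^2$ for $n\ge1$. Split the positive integers into consecutive *stages* of lengths $M_n:=2^n+4q$, and let $k_n$ be the last index of stage $n$. Within stage $n$, choose nondecreasing numbers $s_k$ with increments at most $2^{-n}$, equal to $0$ at the first $2q$ indices and to $1$ at the last $2q$.

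Put $D_n:=16^{k_n}+1$. Let $N_n$ be given by Lemma 3.1 for $q$, length $M_n(D_n+1)$ and accuracy $\eta_n$. Put $N_0=D_0=0$.

Choose $\eta_n$-chains $C_n$, each consisting of a *head*, a *middle* and a *tail*, of lengths $N_{n-1}$, $D_{n-1}$ and $N_n$. We require that each functional $\xi_t$ of $C_n$ vary by at most $1/16$ on $C_{n+1}$. The pigeonhole principle allows this, by extracting $C_{n+1}$ from a much longer chain.

Join the $i$th term of the tail of $C_n$, at $s=0$, to the $i$th term of the head of $C_{n+1}$, at $s=1$. Apply Lemma 3.1 to these segments, and let $\varphi_n$ be the function of the resulting block sequence.

If $F$ precedes $F'$ in that sequence, a functional of $C_n$ gives $|F(s)-F'(s)|\ge\frac{15}{16}-s$. The triangle inequality gives the further lower bound $\frac{15}{16}s-(1-s)$. Using the first bound for $s\le11/16$ and the second otherwise, we get
$$1/4\le|F(s)-F'(s)|\le\varphi_n(s)\le1. \tag{9}$$

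Label every $(D_n+1)$st segment of the block sequence as $F_k$, with $k$ running through stage $n$. This leaves $D_n$ *spare* segments between consecutive labelled ones. Define
$$w_k:=\begin{cases}F_k(s_k)-F_{k+m+1}(s_k)&\text{if $k$ and $k+m+1$ lie in one stage,}\\ F_k(1)-F_{k+m+1}(0)&\text{otherwise.}\end{cases}$$

Call an index $k>m$ of stage $n$ *interior* if $W_k:=\{k-m,\dots,k+m+2\}$ lies in that stage, and a *boundary* index otherwise. For a boundary index, $W_k$ lies within the last $2q$ indices of one stage and the first $2q$ of the next. The vectors $F_j(s_j)$, $j\in W_k$, then form a block sequence of a single chain, $C_n$ or $C_{n+1}$. In that case $w_j=F_j(s_j)-F_{j+m+1}(s_{j+m+1})$ for $k-m\le j\le k+1$.

*Step B: choosing the functionals.* We define $p_k$ for $k>m$ by induction. Let $k$ lie in stage $n$. Consider the values at $s_k$ of the spare segments between $F_k$ and $F_{k+1}$. If $k=k_n$, use the middle of $C_{n+1}$ instead. Among these $D_n$ vectors there are two whose difference $w_k'$, earlier minus later, satisfies
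$$|\langle w_k',p_j\rangle|\le1/16\qquad(m<j<k). \tag{10}$$
By (8) and (9), all $w_k$ and $w_k'$ have norms in $[1/4,1]$. Put
$$z_k:=w_k+\tau_n\Big(w_k'+\sum_{j=k-m}^{k-1}w_j\Big),$$
and let $p_k$ be a unit functional with $\langle z_k,p_k\rangle=|z_k|$. Since $\sum_nM_n\tau_n<\infty$,
$$\sum_k|z_k-w_k|<\infty. \tag{11}$$
In particular $|z_k|\ge1/8$ for large $k$, and for such $k$ we put $u_k:=z_k/|z_k|$.

*Step C: summing the losses.* Consider the sum of nonnegative terms
$$E_k:=\big(|w_k'|-\langle w_k',p_k\rangle\big)+\sum_{j=k-m}^{k-1}\big(|w_j|-\langle w_j,p_k\rangle\big).$$
Because $p_k$ norms $z_k$,
$$\tau_nE_k\le|w_k|+\tau_n\Big(|w_k'|+\sum_{j=k-m}^{k-1}|w_j|\Big)-|z_k|. \tag{12}$$
The vector $z_k$ combines $q$ differences with total weight $\Lambda:=1+(m+1)\tau_n\le q$. In these differences, every term with a plus sign precedes every term with a minus sign.

For a boundary index, (8) gives $|z_k|\ge\Lambda(1-\eta_n)$. Hence $E_k\le q\tau_n$ by (12).

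For an interior index, let $\varphi_n'$ be a nondecreasing selection of subgradients of $\varphi_n$ with values in $[-2,2]$. By (5) and convexity,
$$|z_k|\ge\Lambda\varphi_n(s_k)+\tau_n\varphi_n'(s_k)\sum_{j=k-m}^{k-1}(s_j-s_k)-\Lambda\eta_n.$$
Inserting this and the upper bound of (9) into (12) yields
$$\begin{aligned}E_k&\le q\tau_n+\sum_{j=k-m}^{k-1}\big[\varphi_n(s_j)-\varphi_n(s_k)-\varphi_n'(s_k)(s_j-s_k)\big]\\&\le q\tau_n+m^22^{-n}\big[\varphi_n'(s_k)-\varphi_n'(s_{k-m})\big].\end{aligned}$$
The last brackets sum to at most $4m$ over the interior indices of the stage. Stage $n$ therefore contributes at most $qM_n\tau_n+4m^32^{-n}$, and
$$\sum_kE_k<\infty. \tag{13}$$

*Step D: verifying (6) and (7).* For large $k$ and $k-m\le j<k$,
$$1-\langle u_j,p_k\rangle\le8\big(E_k+2|z_j-w_j|\big).$$
So the series in (7) has a finite tail, by (11) and (13).

By (10), for large $k$ and $m<j<k$,
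$$|p_k-p_j|\ge\langle w_k',p_k-p_j\rangle\ge\tfrac14-E_k-\tfrac1{16}\ge\tfrac18.$$

Finally, put $\beta_k:=\varphi_n(s_k)$ for interior indices and $\beta_k:=1$ for boundary indices. In $w_{k-m}+w_{k+1}$ the two terms involving $F_{k+1}$ cancel up to $O(m2^{-n})$. Hence $|w_{k-m}+w_{k+1}|\le\beta_k+o(1)$. Also $|w_{k-m}|\ge\beta_k-o(1)$, by (8) or by (5) with a single nonzero weight. Therefore
$$\langle w_{k+1},p_k\rangle\le|w_{k-m}+w_{k+1}|-|w_{k-m}|+E_k\le o(1),$$
and $\limsup_k\langle u_{k+1},p_k\rangle\le0$ by (11). Discarding finitely many terms and renumbering gives (6) and (7). □

*Proof of Theorem 3.1* Uniform convexity excludes (4), so (a) follows from Lemma 2.1.

For (b), apply Lemma 3.2 to $Y=X^*$ with $\delta=\kappa/2$. Then $p_k\in X$ by reflexivity. Choose $\delta_k'>\delta_k$ with $\sum_k\delta_k'\le1/2$, and put
$$\alpha_0:=1,\qquad\alpha_k:=(1-\delta_k')\alpha_{k-1},\qquad b_k:=\alpha_ku_k.$$
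Then $\alpha_k\ge1/2$, and
$$\langle b_j,p_k\rangle>\alpha_k=\langle b_k,p_k\rangle=|b_k|\qquad(\max\{0,k-m\}\le j<k). \tag{14}$$

Define $f:=\langle b_0,\cdot\rangle$ on $B(0,1/32)$ and $f:=\langle b_{k+1},\cdot\rangle$ on $B(-p_k,1/32)$ for $k\ge0$. These balls are at least $1/16$ apart by (6), and $|f|\le2$ on them. Thus $f$ is 64-Lipschitz on their union $U$. Extend it to $X$ by $x\mapsto\inf_{y\in U}\{f(y)+64|x-y|\}$. We have $\partial f(0)=\{b_0\}$, so $0$ is not stationary.

Put $\gamma(0,-p_k,1):=b_{k+1}$. This is the gradient of $f$ at $-p_k$, and it satisfies (1) because $f(0)=0$. Complete $\gamma$ to an exact mapping. Take $d^0:=-p_0$, so that $g^1=b_1$.

Suppose that the steps before $k$ were null, with $g^j=\hat g^j=b_j$, and that
$$g^k=b_k,\qquad G_k\subset\{b_j:k-m\le j\le k\}.$$
By (14), any convex combination of $G_k$ giving positive weight to an older vector has norm greater than $\alpha_k$. Hence $\hat g^k=b_k$, and all other multipliers vanish. The direction $d^k=-p_k$ satisfies (2). It is the only such direction if the norm is strictly convex. By (6),
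$$f(d^k)-f(0)=-\langle b_{k+1},p_k\rangle\ge-\delta\alpha_{k+1}>-\kappa\alpha_k.$$
So the step is null and $g^{k+1}=b_{k+1}$. A rule with memory $m$ retains only vectors $b_j$ with $j>k-m$, which completes the induction. □

*Proof of Theorem 3.2* Suppose that the norm is Kadec–Klee and a run with accumulation jams. A subsequence of $\{p^k\}$ converges weakly to some $\bar p$. By (3) and accumulation, $\langle\hat g^k,\bar p\rangle\ge\alpha$ for all large $k$. Thus $|\bar p|=1$, and the subsequence converges in norm. But (3) also gives $L|p^l-p^k|\ge\alpha-\kappa\alpha_k$ for large $k$ and all $l>k$, a contradiction. Lemma 2.1 now shows that accumulation is convergent.

Conversely, let $p_n\in\mathbb S$ converge weakly to $\bar p\in\mathbb S$, with $\inf_n|p_n-\bar p|>0$. A weakly null sequence bounded away from zero has a basic subsequence, by the Bessaga–Pełczyński principle [1]. After also dropping finitely many terms, we may assume that $\bar p,\ p_1-\bar p,\ p_2-\bar p,\dots$ is basic. Extending its coefficient functionals gives a bounded sequence $h_n\in X^*$ with
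$$\langle h_n,\bar p\rangle=0,\qquad\langle h_n,p_n\rangle=1,\qquad\langle h_n,p_j\rangle=0\quad(j\ne n).$$
Pass to a subsequence along which $h_n$ converges weakly, and subtract the limit. These relations persist, and now $h_n\to0$ weakly.

Let $H:=\sup_n|h_n|\ge1$ and $\tau_n:=(4H+1)^{-n}$, so that $H\sum_{n>j}\tau_n=\tau_j/4$ for $j\ge0$. Let $y$ be a unit functional norming $\bar p$. After a further extraction, $\langle y,p_n\rangle\ge1-\tau_n/4$. Define
$$b_0:=y+\sum_{n\ge1}\tau_nh_n,\qquad b_n:=b_0-4h_n,\qquad f:=\max_{n\ge0}\langle b_n,\cdot\rangle.$$
The maximum is attained because $b_n\to b_0$ weakly. We have $|b_0|\le5/4$. Since $f$ is convex and $f(-\bar p)=-1$, the origin is not stationary. Let $\gamma(0,d,\varepsilon)$ be the maximizer at $d$ with least index, and complete $\gamma$ to an exact mapping. Take $d^0:=\bar p$, so that $g^1=b_0$.

Suppose that $x^k=0$ and $b_0\in G_k\subset\{b_n\}$. Let $j$ be the least index with $b_j\notin G_k$. Testing against $p_j$ gives $|\hat g^k|\ge1+3\tau_j/4$. Giving weight $\tau_n/4$ to $b_n$ for $1\le n<j$, and the rest to $b_0$, shows that $y+\sum_{n\ge j}\tau_nh_n\in\operatorname{co}G_k$. Hence (2) implies
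$$1+3\tau_j/4\le1+\tau_j\langle h_j,-d^k\rangle+\tau_j/4.$$
So $\langle h_j,-d^k\rangle\ge1/2$, and $f(d^k)\ge\langle b_j,d^k\rangle\ge2-5/4>0$. By induction, every step is null. □

## 4 Extensions

We now allow rules with bounded storage that may keep a vector for arbitrarily long.

**Theorem 4.1** *Let $\dim X<\infty$, and let $r$ be the largest dimension of a convex subset of $\mathbb S$.*

(a) *If $r=0$, every rule is convergent. If $r=1$, some rule with storage 2 is convergent.*

(b) *If $r\ge1$, there are a convex polyhedral $f$, an exact $\gamma$ and a direction $d^0$ such that, under every rule with storage $r$, every run jams at a nonstationary point.*

(c) *If $r\ge2$, then for each $m$ there are such data for which, under every rule with storage $m$, some run jams at a nonstationary point.*

*Thus the least storage of a convergent rule is 1 if $r=0$ and 2 if $r=1$. No convergent rule has bounded storage if $r\ge2$.*

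*Proof* (a) For $r=0$ the norm is uniformly convex by compactness, and Theorem 3.1(a) applies.

For $r=1$, we keep $\hat G_k=\{\hat g^k,h^k\}$, where $h^k\in G_k$ is chosen as follows. At the first step of a string of null steps, put $h^k:=g^k$ and $N:=1$. Divide the later steps into *rounds*. At each of these steps compute $\sigma_k:=|\hat g^k|-\langle\hat g^k,p^{k-1}\rangle$, where $p^j=-d^j$.

- If $\sigma_k\ge1/N$, put $h^k:=\hat g^{k-1}$ and end the round.
- Otherwise, put $h^k:=g^k$ if this is the first step of the round or $\langle h^{k-1},p^k-p^{k-1}\rangle>0$, and put $h^k:=h^{k-1}$ if not. If this is the $N$th step of the round, end the round and increase $N$ by one.

Suppose that a run jams. Since $r=1$, the points of $\mathbb S$ at which a functional of norm $\alpha$ equals $\alpha$ are collinear.

If $N$ stays bounded, the first alternative occurs infinitely often with one value of $N$. Along such $k$, pass to limits $p_-,p,p_+$ of $p^{k-1},p^k,p^{k+1}$ and $y_-,y$ of $\hat g^{k-1},\hat g^k$. By (3), $y_-$ equals $\alpha$ at all three points, so they are collinear. The functional $y$ equals $\alpha$ at $p$ and $p_+$, which are distinct by (4). Hence $\langle y,p_-\rangle=\alpha$, contradicting $\sigma_k\ge1/N$.

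So $N\to\infty$. Let $k(N)$ begin the round at whose end $N$ is increased. By diagonal extraction, assume that $p^{k(N)+i}\to p_i$ for $i\ge-1$. Assume likewise that $g^{k(N)+i}$, $\hat g^{k(N)+i}$ and $h^{k(N)+i}$ tend to $g_i$, $y_i$ and $h_i$ for $i\ge0$. Since $\sigma_k<1/N$ throughout these rounds, $y_i$ equals $\alpha$ at $p_{i-1},p_i,p_{i+1}$. Consecutive points are at least $c$ apart, so all $p_i$ lie on one line. Let $t_i$ be their coordinates by arc length, oriented so that $t_0>t_{-1}$.

Call $j$ a *rise* if $t_j>t_{j-1}$. By (3), $\langle g_j,p_{j-1}\rangle\le\kappa\alpha$ and $\langle g_j,p_j\rangle\ge\alpha$. At a rise, $g_j$ is therefore strictly increasing on the line, and it is at least $\alpha$ only at coordinates $t\ge t_{j-1}+c$.

By induction, $h_i=g_j$, where $j$ is the last rise not exceeding $i$. Indeed, $h_0=g_0$. If $h_{i-1}$ is strictly increasing, then $\langle h_{i-1},p_i-p_{i-1}\rangle$ is nonzero and has the sign of $t_i-t_{i-1}$. This determines the rule's choice for all large $N$.

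It follows from (3) that successive rises $j<j'$ satisfy $\langle g_j,p_{j'-1}\rangle\ge\alpha$, so $t_{j'-1}\ge t_{j-1}+c$. As $\{t_i\}$ is bounded, there are finitely many rises. After the last one, $t_i$ falls by at least $c$ at each step, a contradiction.

For (b) and (c), let $K\subset\mathbb S$ be convex of dimension $l\ge1$, and let $\bar p$ lie in its relative interior. A unit functional $y$ norming $\bar p$ equals 1 on $K$. Choose an injective affine map $p:\mathbb R^l\to X$ with $p(0)=\bar p$ that sends the Euclidean unit ball into $K$. Its range misses $0$, so there is a linear $T:X\to\mathbb R^l$ with $Tp(s)=s$.

In both examples, $f$ is the maximum of $\langle y,\cdot\rangle$ and finitely many functionals $\langle h_i,\cdot\rangle$. The exact mapping $\gamma(0,d,\varepsilon)$ returns a maximizer at $d$.

(b) Take $l=r$. Choose $a_0,\dots,a_r\in\mathbb R^r$ with sum zero, any $r$ of them independent. Scale them so that, for each $j$, the system $a_i\cdot s=1$ $(i\ne j)$ has its solution in the Euclidean unit ball. Put $h_i:=(\kappa/2)y+T^*a_i$ and $d^0:=\bar p$.

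Then $g^1=y$, and $f(-\bar p)=-\kappa/2<0$, so $0$ is not stationary. Averaging the $h_i$ shows that $f\ge-\kappa/2$ on $\mathbb S$. Thus each step at $0$ with $|\hat g^k|=1$ is null.

Suppose that $G_k$ consists of $y$ and at most $r$ of the $h_i$. At some point of $K$ all these $h_i$ equal $1+\kappa/2$. Every convex combination that gives them positive weight therefore has norm greater than 1. Hence $\hat g^k=y$, and $\hat G_k$ must contain $y$. It can hold at most $r-1$ of the $h_i$, so $G_{k+1}$ has the same form.

(c) Take $l=2$. Choose distinct Euclidean unit vectors $a_0,\dots,a_m\in\mathbb R^2$, and $\beta\in(0,1)$ with $a_i\cdot a_j\le\beta$ for $i\ne j$. Put $h_i:=(y-T^*a_i)/(1-\beta)$ and $d^0:=-\bar p$. Then $g^1=y$ and $f(-\bar p)=-1$.

Since $\langle h_i,\bar p\rangle>1$, the argument of (b) shows that $\hat g^k=y\in\hat G_k$ as long as the steps are null. So some $h_j$ is missing from $G_k$. We have $\langle h_i,p(a_j)\rangle\ge1$ for $i\ne j$, and $\langle h_j,p(a_j)\rangle=0$. Thus $d^k:=-p(a_j)$ satisfies (2) and $f(d^k)\ge0$, which gives another null step. □

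*Remark 4.1* (a) A polyhedral norm on $\mathbb R^n$ has $r=n-1$. At least $n$ stored vectors are then necessary, however ties in (2) are broken, whereas one suffices in [11]. Part (c) does use the freedom to choose among optimal directions. We make no claim that it holds for specially designed tie-breaking.

(b) In Theorem 3.1(b), memory cannot be replaced by storage. Let $X$ be the $\ell_2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$. It is reflexive. It is not superreflexive, since its $n$th summand is $n^{1/n}$-isomorphic to $\ell_\infty^n$. Nevertheless, the following rule with storage 2 is convergent.

Let $c_k:=(1-\kappa)|\hat g^k|/L_k$, where $L_k$ is the largest $|g^j|$ so far in the current string of null steps. Keep $\hat G_k=\{\hat g^k,h^k\}$. Put $h^k:=\hat g^k$ at the start of the string and whenever $|\hat g^k|\le(1-c_k^2/100)|h^{k-1}|$. Otherwise put $h^k:=h^{k-1}$.

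In a jammed run $c_k\downarrow c>0$, so $h^k$ is eventually a constant $h$. Then (3) gives $\langle h,p^k\rangle>(1-c_k^2/100)|h|$. Let $P$ be the projection onto finitely many summands, chosen so that $|h-P^*h|\le c^2|h|/200$. For large $k$ we get $|Pp^k|\ge1-c^2/50$, and hence $|p^k-Pp^k|\le c/5$.

The pairs $(Pp^k,|p^k-Pp^k|)$ are unit vectors of $PX\oplus_2\mathbb R$. This space is finite-dimensional and strictly convex, hence uniformly convex. The sum of two consecutive pairs has norm at least $|p^k+p^{k+1}|\to2$. Therefore $P(p^{k+1}-p^k)\to0$ and $\limsup_k|p^{k+1}-p^k|\le2c/5$, contrary to (4).

We do not know whether every reflexive space can be renormed so that some rule with bounded storage is convergent.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Bagirov, A.M., Karasözen, B., Sezer, M.: Discrete gradient method: derivative-free method for nonsmooth optimization. J. Optim. Theory Appl. **137**, 317–334 (2008)
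3. Brunel, A., Sucheston, L.: On J-convexity and some ergodic super-properties of Banach spaces. Trans. Amer. Math. Soc. **204**, 79–90 (1975)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Dilworth, S.J., Kutzarova, D., Temlyakov, V.N.: Convergence of some greedy algorithms in Banach spaces. J. Fourier Anal. Appl. **8**, 489–505 (2002)
6. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
7. Donahue, M.J., Gurvits, L., Darken, C., Sontag, E.: Rates of convex approximation in non-Hilbert spaces. Constr. Approx. **13**, 187–220 (1997)
8. Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. **13**, 281–288 (1972)
9. Frangioni, A.: Generalized bundle methods. SIAM J. Optim. **13**, 117–156 (2002)
10. James, R.C.: Uniformly non-square Banach spaces. Ann. of Math. **80**, 542–550 (1964)
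11. Kiwiel, K.C.: An improved convergence result for the discrete gradient and secant methods for nonsmooth optimization. Research Report RB/38/2009, Systems Research Institute, Polish Academy of Sciences, Warsaw (2009)
12. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
13. Pisier, G.: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
14. Schäffer, J.J., Sundaresan, K.: Reflexivity and the girth of spheres. Math. Ann. **184**, 163–168 (1970)
15. Sonntag, K., Gebken, B., Müller, G., Peitz, S., Volkwein, S.: A descent method for nonsmooth multiobjective optimization in Hilbert spaces. J. Optim. Theory Appl. **203**, 455–487 (2024)
16. Temlyakov, V.N.: Greedy algorithms in Banach spaces. Adv. Comput. Math. **14**, 277–292 (2001)
17. Troyanski, S.L.: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. **37**, 173–180 (1971)
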